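# A SHARP THRESHOLD FOR CYCLING OF THE BFGS ALGORITHM WITH STATIONARY LINE SEARCHES IN TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-dimensional examples of Powell and Dai, every line search of the BFGS method stops at a stationary point along the line, and the iterates cycle round eight or six nonstationary points. Both examples need a sufficient decrease parameter $\delta_1$ of about $0.01$ or less. We determine how large $\delta_1$ can be, and how short the cycle can be, when such line searches are applied to a real-analytic function of two variables. If every step gives sufficient decrease with $\delta_1\ge 3-2\sqrt2$ and the iterates are bounded, then the gradients are not bounded away from zero. For every smaller $\delta_1>0$, the method can cycle round ten nonstationary points of a polynomial with bounded level sets. If $\delta_1>0$ may be small, the least number of cyclic points is five. The same results hold for the DFP method and the PRP conjugate gradient method. We also show that the threshold for BFGS disappears when nonstationary Wolfe steps are allowed.

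**Keywords.** unconstrained optimization, quasi-Newton method, conjugate gradient method, Wolfe line search, analytic function, limit cycle.

## 1. The BFGS algorithm with stationary line searches

Consider the minimization of a continuously differentiable function $f$ on $\mathcal R^n$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

**Algorithm 1.1** *(BFGS)*

*Step 0.* Choose $x_1$ and a symmetric positive definite matrix $B_1$. Put $k=1$.

*Step 1.* Stop if $g_k=0$. Otherwise let $d_k=-B_k^{-1}g_k$, select $\alpha_k>0$, and let $x_{k+1}=x_k+\alpha_kd_k$.

*Step 2.* Form

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\tag{1.1}$$

increase $k$ by one, and return to Step 1.

Only infinite runs are considered below. With the decrease ratio

$$\Delta_k=\frac{f(x_k)-f(x_{k+1})}{-g_k^Ts_k},\tag{1.2}$$

the Wolfe conditions [10] for $0<\delta_1<\delta_2<1$ read

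$$\Delta_k\ge\delta_1,\qquad g_{k+1}^Ts_k\ge\delta_2\,g_k^Ts_k.\tag{1.3}$$

We call a line search *stationary* if it reduces $f$ and gives $g_{k+1}^Ts_k=0$. Any local or global minimizer along the search line that reduces $f$ qualifies. For a stationary line search, the second inequality of (1.3) is automatic.

With stationary line searches, the matrices $B_k$ remain positive definite, and the equation $B_{k+1}s_k=y_k$ yields

$$g_k^Ts_k<0,\qquad g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0.\tag{1.4}$$

When $n=2$, these relations determine the direction of $s_{k+1}$. Hence any planar sequence satisfying (1.4) is a run of Algorithm 1.1, provided that $B_1$ is chosen with $B_1s_1=-g_1$. A linear change of variables then makes $B_1=I$. The DFP method and the Polak–Ribière–Polyak (PRP) method also satisfy (1.4), so §§2–4 apply to them as well.

We say that a run *cycles round $m$ nonstationary points* if the limits $\lim_{j\to\infty}x_{mj+i}$, $i=1,\dots,m$, exist, are distinct, and are not stationary points of $f$.

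Powell [6] established the convergence of BFGS with Wolfe line searches on convex functions with bounded level sets. Without convexity, he found a planar cycle of eight points [7]. Dai [1] reduced the number to six and excluded four points under a symmetry assumption. He observed that the two examples satisfy (1.3) for $\delta_1\le1/84$ and $\delta_1\le69/7480$ respectively. Following a discussion with Gilbert, he asked whether failure is possible for every $\delta_1<1$.

Mascarenhas [4, 5] and Dai [2] later gave examples with stronger line search properties in higher dimensions. The function in [2] is a polynomial in four variables that is unbounded below. Diao [3] recently answered the question of Dai and Gilbert by a $C^\infty$ example in the plane, in which the iterates tend to infinity. On the positive side, Powell [8] proved that $\liminf\|g_k\|=0$ for $C^2$ functions of two variables with bounded level sets, if each search takes the first local minimizer.

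These results do not explain the small constants of the planar cycles. Passing from six points to eight raises the admissible $\delta_1$ a little, and one might expect longer cycles to raise it to $1/2$ or $1$. We therefore ask, for stationary line searches in the plane: (i) *how much decrease is compatible with a bounded run whose gradients stay away from zero?* and (ii) *how few points can a cycle have?* We answer both questions for the following class of functions.

**Assumption 1.2** *The function $f:\mathcal R^2\to\mathcal R$ has a locally Lipschitz gradient. For all $x,d\in\mathcal R^2$, there is an $\epsilon>0$ such that $t\mapsto d^T\nabla f(x+td)$ is monotone on $[0,\epsilon]$.*

Every real-analytic function satisfies this assumption, and so does every semialgebraic function with a locally Lipschitz gradient. The answer to (i) is the constant

$$\delta^*=3-2\sqrt2\approx0.1716.$$

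In §2 we construct cycles on polynomials with bounded level sets for every $\delta_1<\delta^*$, and also a cycle of five points. In §3 we prove that bounded runs with stationary line searches and $\delta_1\ge\delta^*$ have $\liminf\|g_k\|=0$. No periodicity is assumed there. In §4 we show that five is the answer to (ii) when the steps satisfy (1.3) for some $\delta_1>0$. Nonstationary line searches are discussed in §5.

## 2. Counter-examples with five and ten cyclic points

As in [7, 1], the iterates will approach the horizontal axis. Suppose for a moment that

$$x_k=\begin{pmatrix}u_k\\ v_k\end{pmatrix},\qquad s_k=a_k\begin{pmatrix}1\\ b_k\end{pmatrix},\qquad g_k=c_k\begin{pmatrix}-b_{k-1}\\ 1\end{pmatrix},\tag{2.1}$$

and put $\varphi_k=b_k-b_{k-1}$, following [1]. Then $g_{k+1}^Ts_k=0$ and $g_k^Ts_k=c_k\varphi_ka_k$. The definition of $s_k$ and the relations (1.4) become

$$u_{k+1}-u_k=a_k,\qquad v_{k+1}-v_k=a_kb_k,\tag{2.2}$$

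$$(c_{k+1}-c_k)\varphi_{k+1}=c_k\varphi_k,\qquad c_k\varphi_ka_k<0.\tag{2.3}$$

In particular, $c_k$, $\varphi_k$, $a_k$ and $c_{k+1}-c_k$ are nonzero.

By an *$m$-point pattern* we mean real sequences, indexed by all integers, that satisfy (2.2), (2.3) and the following further conditions. The numbers $u_1,\dots,u_m$ are distinct, there is a $\mu\in(0,1)$ with

$$u_{k+m}=u_k,\quad c_{k+m}=c_k,\quad v_{k+m}=\mu v_k,\quad b_{k+m}=\mu b_k,\tag{2.4}$$

and

$$D_k:=\frac{c_kv_k-c_{k+1}v_{k+1}}{-c_k\varphi_ka_k}>0\quad\text{for all }k.\tag{2.5}$$

The examples of [7, 1] follow such data exactly. We only follow them asymptotically, which permits a polynomial with bounded level sets. The tool is the stable manifold theorem [9, Theorem III.7], in this form: *if a smooth local diffeomorphism $S$ fixes $0$, and $S'(0)$ has a simple eigenvalue $\mu\in(0,1)$ while its other eigenvalues have modulus one, then $S$ maps into itself a $C^1$ curve through $0$ that is tangent to the eigenvector for $\mu$.* The kinship between divergence examples and invariant manifolds was pointed out in [5].

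**Lemma 2.1** *Suppose that an $m$-point pattern has $D_k>\delta_1>0$ for all $k$. Let $\Pi(u)=\prod_{k=1}^m(u-u_k)$, and let $A$ be the polynomial of degree less than $m$ with $A(u_k)=c_k$. Then*

$$f(u,v)=\Pi(u)^2+A(u)v+v^2\tag{2.6}$$

*has bounded level sets, and some run of Algorithm 1.1 cycles round the nonstationary points $(u_k,0)$, $k=1,\dots,m$. Every step of this run ends at a strict local minimizer along its search line and has $\Delta_k>\delta_1$.*

**Proof** The level sets are bounded because $f=(v+A/2)^2+\Pi^2-A^2/4$ and $\deg A<\deg\Pi$. At $(u_k,0)$ we have $\nabla f=(0,c_k)^T$ and $f_{uu}=2\Pi'(u_k)^2>0$.

By the implicit function theorem, for small $(h,b)$ the function $u\mapsto f(u,h+bu)$ has a strict local minimizer $U_k(h,b)$, smooth in $(h,b)$, with $U_k(0,0)=u_k$. Let $X_k(h,b)$ be the corresponding point of the line $v=h+bu$. The gradient there is $C_k(h,b)(-b,1)^T$, where $C_k$ is smooth and $C_k(0,0)=c_k$.

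Near the origin of $\mathcal R^3$, define $S_k(h,b,\varphi)=(h',b',\varphi')$ by

$$h'=h-\varphi U_k(h,b),\qquad b'=b+\varphi,\qquad \varphi'=\frac{C_k(h,b)\,\varphi}{C_{k+1}(h',b')-C_k(h,b)}.\tag{2.7}$$

The line $v=h'+b'u$ contains both $X_k(h,b)$ and $X_{k+1}(h',b')$, and the last formula is the equation in (2.3). Consider any orbit $\zeta_{k+1}=S_k(\zeta_k)$ near the origin, and let $x_k$ be $X_k$ evaluated at the first two components of $\zeta_k$. Then $\{x_k\}$ satisfies the two equalities in (1.4).

Each $S_k$ fixes $0$, and its derivative there is

$$(h,b,\varphi)\mapsto\Big(h-u_k\varphi,\ b+\varphi,\ \frac{c_k\,\varphi}{c_{k+1}-c_k}\Big).$$

By (2.2) and (2.3), this derivative takes $z_k=(v_k-b_{k-1}u_k,\ b_{k-1},\ \varphi_k)$ to $z_{k+1}$. Therefore the derivative of $S=S_m\circ\cdots\circ S_1$ at $0$ is triangular with eigenvalues $1,1,\mu$, and $z_1$ is an eigenvector for $\mu$.

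Choose $\zeta_1$ on the invariant curve, close to $0$ and on the side to which $z_1$ points. The restriction of $S$ to the curve has derivative $\mu\in(0,1)$ at $0$. So there are positive numbers $\tau_j\to0$ such that

$$\zeta_{mj+k}=\tau_j(z_k+o(1)),\qquad k=1,\dots,m+1.$$

For these $k$, the components of $x_{mj+k}$ are $u_k+O(\tau_j)$ and $\tau_j(v_k+o(1))$, and hence $f(x_{mj+k})=\tau_j(c_kv_k+o(1))$. Also,

$$g_{mj+k}^Ts_{mj+k}=\tau_j(c_k\varphi_ka_k+o(1)),\qquad k=1,\dots,m.$$

Thus the steps are eventually downhill, and $\Delta_{mj+k}\to D_k$. Deleting finitely many periods gives the required run. $\square$

**A five-point pattern.** Take $m=5$ and $\mu=1/15$, and extend the following values by (2.4).

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $u_k$ | 0 | 406 | 421 | 333 | 1 | 0 |
| $v_k$ | 1440 | −4650 | −3075 | 1765 | 105 | 96 |
| $b_k$ | −15 | 105 | −55 | 5 | 9 | −1 |
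| $c_k$ | 48 | −12 | −3 | 5 | 80 | 48 |
| $a_k$ | 406 | 15 | −88 | −332 | −1 | 406 |
| $\varphi_k$ | −150 | 120 | −160 | 60 | 4 | −10 |
| $c_kv_k$ | 69120 | 55800 | 9225 | 8825 | 8400 | 4608 |

Here $b_0=135$, and (2.2) can be read off from the table. For $k=1,\dots,5$, both sides of the equation in (2.3) equal $-7200,\ -1440,\ 480,\ 300,\ 320$. These numbers have signs opposite to those of $a_k$. The ratios $D_1,\dots,D_5$ are

$$\frac{13320}{2923200},\quad\frac{46575}{21600},\quad\frac{400}{42240},\quad\frac{425}{99600},\quad\frac{3792}{320},\tag{2.8}$$

and each exceeds $1/250$.

**A family of ten-point patterns.** Let $\nu=\sqrt2-1$, let $q$ be large, and put $\gamma=1+1/(\nu q^3)$. All limits in this construction refer to $q\to\infty$. Set

$$(c_1,\dots,c_5)=(1,\ -\gamma q^3,\ -\gamma q^2,\ \gamma q,\ \gamma),\qquad c_{k+5}=c_k.\tag{2.9}$$

Take $\varphi_1=1$ and define the other $\varphi_k$ by the equation in (2.3). This gives

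$$\varphi_2=\frac{-1}{1+\gamma q^3},\quad\varphi_3=\frac{-q\varphi_2}{q-1},\quad\varphi_4=\frac{-q\varphi_3}{q+1},\quad\varphi_5=\frac{-q\varphi_4}{q-1},\quad\varphi_6=-\gamma\nu q^3\varphi_5.$$

So $\sigma:=-\varphi_6\to\nu$, and $\varphi_{k+5}=-\sigma\varphi_k$. Define $b_k=-\sum_{j>k}\varphi_j$. Then $b_{k+5}=-\sigma b_k$. Since $\varphi_2,\dots,\varphi_5$ tend to zero, each of $b_1,\dots,b_5$ tends to $\beta=\nu/(1+\nu)$.

Next, define $v_k$ by

$$v_1=1,\qquad c_kv_k=\sigma+\frac{6-k}{q}\quad(k=2,\dots,6),\qquad v_{k+5}=\sigma v_k.\tag{2.10}$$

Finally, define $a_k$ and $u_k$ by (2.2), with $u_1=0$. Then $a_{k+5}=-a_k$, so (2.4) holds with $m=10$ and $\mu=\sigma^2$. The leading terms are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $v_k$ | $1$ | $-\nu q^{-3}$ | $-\nu q^{-2}$ | $\nu q^{-1}$ | $\nu$ |
| $\beta a_k$ | $-1$ | $-\nu q^{-2}$ | $\nu q^{-1}$ | $\nu$ | $-q^{-1}$ |
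| $c_k\varphi_k$ | $1$ | $1$ | $-q^{-1}$ | $-q^{-2}$ | $q^{-3}$ |
| $c_kv_k-c_{k+1}v_{k+1}$ | $1-\nu$ | $q^{-1}$ | $q^{-1}$ | $q^{-1}$ | $q^{-1}$ |

Hence $c_k\varphi_ka_k<0$ for large $q$. Moreover $D_{k+5}=D_k$, the ratios $D_2,\dots,D_5$ tend to $+\infty$, and

$$D_1\to\frac{\nu(1-\nu)}{1+\nu}=3-2\sqrt2.\tag{2.11}$$

It remains to check that the ten points are distinct. We have

$$\beta(u_1,\dots,u_{10})\to(0,-1,-1,-1,\nu-1,\nu-1,\nu,\nu,\nu,0).$$

Two of the $u_k$ with the same limit differ, up to sign, by $a_2$, $a_3$, $a_2+a_3$ or $a_5$. None of these is zero when $q$ is large.

Applying Lemma 2.1 to the two constructions, we obtain the following result.

**Theorem 2.2** *For every $\delta_1\in(0,\delta^*)$, there is a polynomial of degree twenty in two variables, with bounded level sets, on which a run of Algorithm 1.1 cycles round ten nonstationary points. Every step ends at a strict local minimizer along its search line and satisfies (1.3) for any $\delta_2\in(\delta_1,1)$. If $\delta_1\le1/250$, the same holds with degree ten and five points.*

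## 3. Convergence of the BFGS algorithm when $\delta_1\ge3-2\sqrt2$

We first show that any bounded counter-example has the form (2.1), and that $c_kv_k$ describes its function values. The idea of confining the limit points to a line comes from Powell's analysis [8]. We need the quantitative version (3.2).

**Lemma 3.1** *Let Assumption 1.2 hold. Suppose that $\{x_k\}$ is bounded and satisfies (1.4), that $\inf\|g_k\|>0$, and that $\liminf\Delta_k>0$. Put $f^*=\lim f(x_k)$ and $F_k=f(x_k)-f^*$. After a rigid motion of the plane and the deletion of finitely many iterates, (2.1)–(2.3) hold, $|c_k|$ lies between two positive constants, and*

$$b_k=-\sum_{j>k}\varphi_j,\qquad v_k=\sum_{j>k}\varphi_j(u_j-u_k).\tag{3.1}$$

*Moreover, for some constant $C$,*

$$\sum_{j\ge k}|\varphi_j|\le CF_k,\qquad \lim_{k\to\infty}\frac{c_kv_k}{F_k}=1.\tag{3.2}$$

**Proof** We may assume that $\Delta_k\ge\delta>0$ and $\|g_k\|\ge\gamma>0$ for all $k$. Then $F_k$ decreases strictly to zero. Let $L$ be a Lipschitz constant of $\nabla f$ on a disc containing the iterates.

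Let $\omega_k\in(0,1]$ be the sine of the angle between $s_{k-1}$ and $s_k$. In the plane, the relations $g_k\perp s_{k-1}$ and $y_k\perp s_{k+1}$ give

$$\|g_k\|\,\omega_k=\frac{-g_k^Ts_k}{\|s_k\|}=\frac{y_k^Ts_k}{\|s_k\|}=\|y_k\|\,\omega_{k+1}\le L\|s_k\|\,\omega_{k+1}.$$

Consequently,

$$F_k-F_{k+1}\ge\delta\gamma\,\omega_k\|s_k\|\ge\frac{\delta\gamma^2}{L}\,\frac{\omega_k^2}{\omega_{k+1}}\ge\frac{\delta\gamma^2}{L}(2\omega_k-\omega_{k+1}).$$

Summing from $k$ to $l$, we get $\sum_{j=k}^l\omega_j\le LF_k/(\delta\gamma^2)+\omega_{l+1}$. The series therefore converges, and letting $l\to\infty$ gives $\sum_{j\ge k}\omega_j\le LF_k/(\delta\gamma^2)$.

It follows that the unoriented directions of the search lines converge. Rotate the plane so that their limit is horizontal. For large $k$ we then have (2.1), and hence (2.2) and (2.3), with $b_k\to0$. Since $|c_k|/\|g_k\|\to1$ and $|\varphi_k|/\omega_k\to1$, we obtain the bounds on $|c_k|$ and the first parts of (3.1) and (3.2).

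The $k$th search line has intercept $h_k=v_k-b_ku_k$, and (2.2) gives $h_k-h_{k-1}=-\varphi_ku_k$. So $h_k$ converges. After a vertical translation its limit is zero, and $h_k=\sum_{j>k}\varphi_ju_j$. This proves the second part of (3.1). In particular, both $v_k$ and $b_{k-1}$ are $O(F_k)$.

Now let $\psi(u)=f(u,0)-f^*$. The local Lipschitz continuity of $\nabla f$ yields

$$\psi(u_k)=F_k-c_kv_k+O(F_k^2),\qquad\psi'(u_k)=-c_kb_{k-1}+O(|v_k|)=O(F_k).\tag{3.3}$$

Suppose that $u_k\to p$ along a subsequence. Then $\psi(p)=\psi'(p)=0$. By Assumption 1.2, $\psi'$ is monotone on a small interval on each side of $p$. Therefore $|\psi(u)|\le|u-p|\,|\psi'(u)|$ near $p$, and $\psi(u_k)=o(F_k)$ along the subsequence. As $\{u_k\}$ is bounded, the same is true of the whole sequence. The limit in (3.2) now follows from (3.3). $\square$

In the situation of Lemma 3.1, define

$$r_k=\frac{c_k}{c_{k+1}},\quad t_k=\frac{\varphi_{k+1}}{\varphi_k},\quad\beta_k=\frac{b_k}{\varphi_k},\quad\rho_k=\frac{F_{k+1}}{F_k},\quad\lambda_k=\frac{-c_k\varphi_ka_k}{F_k}.$$

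The ratios $t_k$ are the parameters used in [1]. Choose $R\ge1$ such that $1/R\le|r_k|\le R$ for all $k$. By (2.3),

$$t_k=\frac{r_k}{1-r_k},\qquad1+t_k=\frac1{1-r_k},\qquad\min\{|t_k|,\,|1+t_k|\}\ge\frac1{1+R}.\tag{3.4}$$

We also have

$$\rho_k+\Delta_k\lambda_k=1,\qquad r_k\rho_k+\beta_k\lambda_k=1+o(1).\tag{3.5}$$

The first relation restates (1.2). For the second, multiply $v_{k+1}-a_kb_k=v_k$ by $c_k/F_k$ and use (3.2). Note that $0<\rho_k<1$, and that $\lambda_k$ is positive and bounded.

The main idea is to compare $F_k$ with the following measure of the slopes:

$$N_k=\max\{|b_k|,\ |b_{k-1}|+\epsilon|\varphi_k|\},\qquad\epsilon=\frac{\delta^*}{8R}.\tag{3.6}$$

By (3.1) and (3.2),

$$0<N_k\le2CF_k.\tag{3.7}$$

Hence $N_k\to0$, and the set $\mathcal K=\{k:N_{k+1}<N_k\}$ is infinite.

**Lemma 3.2** *Under the hypotheses of Lemma 3.1, $N_k=(1-\beta_k+\epsilon)|\varphi_k|$ for $k\in\mathcal K$. Every infinite subset of $\mathcal K$ contains a subsequence along which $(r_k,t_k,\beta_k,\rho_k,\lambda_k)$ has a finite limit $(r,t,\beta,\rho,\lambda)$, and*

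$$r<1,\qquad0<\beta\le\tfrac34,\qquad\lambda>0,\qquad r\rho+\beta\lambda=1.\tag{3.8}$$

**Proof** Let $k\in\mathcal K$. Since $N_k>N_{k+1}>|b_k|$, the maximum defining $N_k$ is attained by its second entry. Dividing $N_k>N_{k+1}$ by $|\varphi_k|$, we find

$$|\beta_k-1|+\epsilon>\max\{|\beta_k+t_k|,\ |\beta_k|+\epsilon|t_k|\}.$$

The second entry on the right gives $|t_k|<1+1/\epsilon$. It also gives $|\beta_k|-|\beta_k-1|<\epsilon<1/2$, so $\beta_k<3/4$. This proves the formula for $N_k$.

The first entry now gives $1+t_k>-\epsilon$. Since $|1+t_k|\ge1/(1+R)>\epsilon$, we have $1+t_k>0$. Thus $1-r_k\ge\kappa$, where $\kappa=1/(2+1/\epsilon)$, and so

$$1-r_k\rho_k\ge\min\{1,\,1-r_k\}\ge\kappa.$$

By (3.5), $\beta_k\lambda_k\ge\kappa/2$ for all large $k\in\mathcal K$. In particular $\beta_k>0$ for these $k$. All five quantities are therefore bounded on $\mathcal K$, and their limit points satisfy (3.8). $\square$

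**Theorem 3.3** *Let $f$ satisfy Assumption 1.2. Suppose that Algorithm 1.1 with stationary line searches generates a bounded sequence with $\liminf\Delta_k\ge3-2\sqrt2$. Then $\liminf\|g_k\|=0$.*

*In particular, this conclusion holds if $f$ is real-analytic on $\mathcal R^2$ with bounded level sets, and the line searches are stationary and satisfy (1.3) with $\delta_1\ge3-2\sqrt2$.*

**Proof** Suppose that the conclusion fails, so that both lemmas apply. Write $\delta=\delta^*$ and $W_k=F_k/N_k$. By (3.7), $W_k\ge1/(2C)$. For $k\notin\mathcal K$ we have $W_{k+1}<W_k$. Since $\mathcal K$ is infinite, a contradiction will follow once we prove that

$$\limsup_{k\in\mathcal K}\frac{W_{k+1}}{W_k}\le\frac{1+4\epsilon}{1+\delta/R}<1.\tag{3.9}$$

The strict inequality is immediate from (3.6). For the other one, it suffices to consider a subsequence as in Lemma 3.2. Its limit satisfies (3.8) and, by (3.5), also $\rho+\delta\lambda\le1$. Thus

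$$\delta\lambda\le1-\rho\le1-r\rho=\beta\lambda.$$

This gives $\beta\ge\delta$ and $\beta-\delta r>0$. Eliminating $\lambda$, we obtain

$$\rho\le\frac{\beta-\delta}{\beta-\delta r}.$$

Since $\beta\le3/4$, we have $1-\beta+\epsilon\le(1+4\epsilon)(1-\beta)$. Along the subsequence, therefore,

$$\lim\frac{W_{k+1}}{W_k}=\frac{\rho\,(1-\beta+\epsilon)}{\max\{|\beta+t|,\ \beta+\epsilon|t|\}}\le\frac{(1+4\epsilon)(1-\beta)(\beta-\delta)}{(\beta-\delta r)\max\{\beta,\ \beta+t\}}.\tag{3.10}$$

We claim that the last denominator is at least $\beta^2(1+\delta/R)$. If $r<0$, then $r\le-1/R$, and

$$(\beta-\delta r)\beta\ge\beta^2+\beta\delta/R\ge\beta^2(1+\delta/R).$$

If $r>0$, then $1/R\le r<1$ and $t=r/(1-r)$. Using $\beta\ge\delta$ and $(1-\beta)/\beta\ge1/3>\delta$, we get

$$(\beta-\delta r)(\beta+t)\ge\beta(1-r)(\beta+t)=\beta^2\Big(1+r\,\frac{1-\beta}{\beta}\Big)\ge\beta^2(1+\delta/R).$$

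This proves the claim.

Finally, $\delta=3-2\sqrt2$ satisfies $(1+\delta)^2=8\delta$, so that

$$\beta^2-(1-\beta)(\beta-\delta)=2\Big(\beta-\frac{1+\delta}4\Big)^2\ge0.\tag{3.11}$$

The last numerator in (3.10) is thus at most $(1+4\epsilon)\beta^2$, and (3.9) follows. $\square$

By Theorem 2.2, the constant in Theorem 3.3 cannot be lowered, even for polynomials with bounded level sets. Equality holds in (3.11) at $\beta=1-1/\sqrt2$, which is the limit of $b_1/\varphi_1$ in the ten-point patterns.

## 4. Nonexistence of cycles with fewer than five points

The argument against four points in [1] assumes that the second half of each cycle is a scaled reflection of the first. The next theorem requires no symmetry and no prescribed rate of approach.

**Theorem 4.1** *Let $f$ satisfy Assumption 1.2. Suppose that Algorithm 1.1, with stationary line searches satisfying (1.3) for some $\delta_1>0$, cycles round $m$ nonstationary points. Then $m\ge5$.*

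**Proof** We first extract an $m$-point pattern from the run. Lemmas 3.1 and 3.2 apply. For each $k$, the sequences $u_{mj+k}$ and $c_{mj+k}$ have limits $\bar u_k$ and $\bar c_k\ne0$ as $j\to\infty$, and $\bar u_1,\dots,\bar u_m$ are distinct.

If $\bar c_{k+1}=\bar c_k$ for some $k$, then (3.4) gives $|t_{mj+k}|\to\infty$, while all $|t_l|$ are bounded away from zero. Hence $|\varphi_{l+m}/\varphi_l|\to\infty$, contrary to (3.2). Thus $m\ge2$, each $t_{mj+k}$ has a finite nonzero limit, and $\varphi_{l+m}/\varphi_l$ tends to some $\mu\ne0$. Since $c_l\varphi_la_l<0$, the sign of $\varphi_l$ is eventually $m$-periodic. So $\mu>0$.

By Lemma 3.2, $\lambda_l$ is bounded away from zero along some subsequence. On that subsequence,

$$\sum_{i\ge l}|\varphi_i|\le CF_l=\frac{C\,|c_la_l|}{\lambda_l}\,|\varphi_l|=O(|\varphi_l|).$$

This is impossible if $\mu\ge1$. Hence $\mu\in(0,1)$, and $|\varphi_l|$ decays geometrically.

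By dominated convergence in (3.1), the ratios $b_{mj+k}/|\varphi_{mj}|$ and $v_{mj+k}/|\varphi_{mj}|$ have limits $\bar b_k$ and $\bar v_k$. The barred sequences satisfy (2.2)–(2.4). The inequality in (2.3) stays strict because each factor has a nonzero limit. By (3.2), their ratios (2.5) equal $\lim_j\Delta_{mj+k}\ge\delta_1$. So they form an $m$-point pattern, and we now drop the bars.

Suppose that $m\le4$. In a pattern, $c_kv_k$ decreases strictly to zero, so $c_k$ and $v_k$ have the same sign. With $r_k=c_k/c_{k+1}$, relation (2.3) gives

$$(1-r_k)\,c_{k+1}\varphi_{k+1}=c_k\varphi_k,\qquad b_{k+1}-b_{k-1}=\frac{\varphi_k}{1-r_k}.\tag{4.1}$$

Hence $a_ka_{k+1}<0$ if and only if $r_k>1$. Call such an index $k$ *turning*. At a turning index, $b_{k+1}-b_{k-1}$ and $\varphi_k$ have opposite signs.

The number of turning indices in a period is even and positive, since the $a_k$ are periodic and sum to zero. It is less than $m$, since $r_1\cdots r_m=1$. So there are exactly two, and $m\in\{3,4\}$. The number of negative $r_k$ in a period is also even. Up to a shift of the index, this leaves three cases. In each case we may prescribe the sign of one $a_k$ and of one $v_k$, because the reflections $(u,b)\mapsto(-u,-b)$ and $(v,b,c)\mapsto(-v,-b,-c)$ preserve patterns.

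*Case 1: all $r_k$ are positive.* Take all $c_k$ and $v_k$ positive. By (4.1) and (2.4),

$$\prod_{k=1}^m|1-r_k|\,\frac{c_{k+1}v_{k+1}}{c_kv_k}=1.$$

If $k$ is not turning, then $v_{k+1}<v_k$ and the $k$th factor is less than one. If $k$ is turning, the factor equals $(1-1/r_k)v_{k+1}/v_k$. Therefore $v_{k+1}>v_k$ for some $k$, and every such $k$ is turning.

We may assume that $v_3>v_2$ and $a_2<0$. Then $b_2<0$ and $\varphi_2>0$, so $b_1<0$ and $b_3<b_1$. If $a_1<0$, then $v_2>v_1$, which makes $1$ a turning index although $a_1a_2>0$. Hence $a_1>0$, and the turning indices are $1$ and $2$. For $3\le k\le m+1$ we then have $a_k>0$ and $\varphi_k<0$. Thus $\mu b_1=b_{m+1}<b_3<b_1<0$, which contradicts $\mu<1$.

*Case 2: $m=4$, $r_1,r_2<0$ and $r_3,r_4>1$.* Take $a_1,a_2,a_3>0>a_4$ and $v_2<0<v_3,v_4,v_5$. Then $b_2>0$ and $\varphi_3<0$. As $3$ is turning, $b_3<b_2<b_4$. This gives the contradiction

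$$0<v_5-v_2=a_2b_2+a_3b_3+a_4b_4<(a_2+a_3+a_4)b_2=-a_1b_2<0.$$

*Case 3: $m=4$, $r_1,r_3<0$ and $r_2,r_4>1$.* Take $a_1,a_2>0>a_3,a_4$ and $v_1,v_4>0>v_2,v_3$. Then $b_1<0$, $\varphi_2>0$ and $\varphi_4>0$. As $2$ and $4$ are turning, $\mu b_1=b_5<b_3<b_1<0$. This again contradicts $\mu<1$. $\square$

## 5. Some discussions

A stationary step with $\Delta_k\ge\delta^*$ need not exist on every search line. Theorem 3.3 therefore does not by itself supply a globally convergent line search. It gives a necessary condition for failure: under Assumption 1.2, a bounded run with stationary line searches and gradients bounded away from zero has $\liminf\Delta_k<\delta^*$. For comparison, $\Delta_k=1/2$ on a strictly convex quadratic.

It is natural to ask whether stationarity can be replaced by a very accurate strong Wolfe search. The following example shows that it cannot. It also answers the question of Dai and Gilbert with a polynomial and bounded iterates, although the level sets are unbounded.

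**Proposition 5.1** *For every $\eta_0>0$, there is a polynomial in two variables on which a run of Algorithm 1.1 cycles round six nonstationary points, with $\Delta_k>1$ and $|g_{k+1}^Ts_k|\le\eta_0|g_k^Ts_k|$ for all $k$.*

**Proof** For small $\theta>0$, put $\eta=\theta(1+2\theta)/(16(1+\theta))$ and

$$(c_1,c_2,c_3)=\big(1,\ \tfrac12,\ 1+\theta\big),\qquad(\varphi_1,\varphi_2,\varphi_3)=\Big(-1,\ -2\eta,\ \frac{-\theta}{4(1+\theta)}\Big).$$

Extend these by $c_{k+3}=c_k$ and $\varphi_{k+3}=-\varphi_k/4$. Let $b_k=-\sum_{j>k}\varphi_j$ and $p_k=(1,b_k)^T$. Then $b_1,b_2,b_3\to-1/5$ as $\theta\to0$.

Take $x_1=(0,1)^T$ and $s_k=a_kp_k$, where $a_{k+3}=-a_k$ and

$$a_1=\frac12,\qquad a_3=\frac{2\theta\eta^2(1-\eta)}{1-2\eta},\qquad a_1b_1+a_2b_2+a_3b_3=-\frac34.$$

Then $a_2\to13/4$. Writing $x_k=(u_k,v_k)^T$, we have $v_{k+3}=v_k/4>0$ and $u_{k+6}=u_k$, and $u_1,\dots,u_6$ are distinct for small $\theta$. Prescribe the gradients

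$$g_1=\begin{pmatrix}-b_0\\1\end{pmatrix},\quad g_2=\frac12\begin{pmatrix}-b_1-2\eta\\1\end{pmatrix},\quad g_3=c_3\begin{pmatrix}-b_2\\1\end{pmatrix},\quad g_{k+3}=\begin{pmatrix}-\frac14&0\\0&1\end{pmatrix}g_k.$$

They are attained by $f(u,v)=A(u)v$, where $A$ is a polynomial with $A(u_k)=c_k$ and $A'(u_k)=(g_k)_1/v_k$ for $k=1,\dots,6$.

With $P=\operatorname{diag}(-1,1/4)$, we have $s_{k+3}=Ps_k$ and $g_{k+3}=P^{-1}g_k/4$. The BFGS relations are invariant under this transformation, with $B$ replaced by $P^{-1}BP^{-1}/4$. So it suffices to check three consecutive steps. Direct calculation gives

$$g_1^Tp_1=-1,\quad g_2^Tp_1=-\eta,\quad g_2^Tp_2=-2\eta,\quad g_3^Tp_3=-\theta/4,$$

$$g_3^Tp_2=g_4^Tp_3=y_2^Tp_3=y_3^Tp_4=0.$$

Thus all steps are downhill. Steps 2 and 3 are stationary, and the directions that follow them are the BFGS directions, by (1.4). It remains to check the direction that follows step 1.

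Start the algorithm at $x_0$, with a positive definite $B_0$ such that $B_0s_0=-g_0$. Then $B_1s_0=y_0$ and $y_0^Ts_1=0$. So $s_0,s_1$ is a $B_1$-conjugate basis, and (1.1) reduces to

$$B_2=\frac{y_0y_0^T}{s_0^Ty_0}+\frac{y_1y_1^T}{s_1^Ty_1},\qquad s_0^Ty_0=\theta a_3,\qquad s_1^Ty_1=\frac{1-\eta}2.$$

Represent a vector $z$ by the pair $[z]=(z^Tp_1,\,(z)_2)$. Then $[y_0]=(0,-\theta)$, $[y_1]=(1-\eta,-\frac12)$ and $[g_2]=(-\eta,\frac12)$. Also $y_0^Tp_2=2\theta\eta$ and $y_1^Tp_2=1$. By the choice of $a_3$,

$$[B_2p_2]=\Big(2,\ -\frac{2\theta\eta}{a_3}-\frac1{1-\eta}\Big)=\Big(2,\ -\frac1\eta\Big)=-\frac2\eta\,[g_2].$$

So $p_2$ is a positive multiple of $-B_2^{-1}g_2$, as required.

Finally, $f(x_1)=1$, $f(x_2)\to9/20$, $f(x_3)\to1/4$ and $f(x_4)=1/4$, with $f(x_3)>(1+\theta)/4$. Hence $\Delta_1\to11/10$, $\Delta_2\to\infty$ and $\Delta_3>1/a_3\to\infty$. Since $\eta\to0$, any sufficiently small $\theta$ gives the result. $\square$

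Two questions remain. We do not know the best $\delta_1$ for cycles of $m$ points when $5\le m\le9$, or whether any of these approaches $\delta^*$. Also, Lemma 3.1 uses two dimensions in an essential way. It would be interesting to know whether some threshold below one exists for stationary line searches on analytic functions of three variables.

## References

[1] Dai Y H. Convergence properties of the BFGS algorithm. SIAM J. Optim. 2002, 13: 693-701.

[2] Dai Y H. A perfect example for the BFGS method. Math. Program. 2013, 138: 501-530.

[3] Diao R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[4] Mascarenhas W F. The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. 2004, 99: 49-61.

[5] Mascarenhas W F. The divergence of the BFGS and Gauss Newton methods. Math. Program. 2014, 147: 253-276.

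[6] Powell M J D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Cottle R W, Lemke C E (Eds.), Nonlinear Programming, SIAM-AMS Proceedings vol. IX, 1976, 53-72.

[7] Powell M J D. Nonconvex minimization calculations and the conjugate gradient method. In: Griffiths D F (Ed.), Numerical Analysis, Lecture Notes in Mathematics vol. 1066, Springer-Verlag, Berlin, 1984, 122-141.

[8] Powell M J D. On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. Math. Program. 2000, 87: 281-301.

[9] Shub M. Global Stability of Dynamical Systems. Springer-Verlag, New York, 1987.

[10] Wolfe P. Convergence conditions for ascent methods. SIAM Review 1969, 11: 226-235.
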